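# Robust Planning with $\mathcal P$-type Uncertainty Sets: A Sharp Threshold between NP and PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mathcal P$-type uncertainty set, introduced by Huang, Liang and Yang for robust offline reinforcement learning (RL), contains the decision processes whose observation law is within distance $\xi$ of a nominal model under every fixed action sequence. Learning algorithms for these sets end with a planning step. We determine the complexity of approximating that step for goal-reaching rewards and tabular nominal models. Under total variation distance, if the best fixed action sequence succeeds with probability $p>\xi$, the optimal robust value lies between $p-\xi$ and $1-\xi/p$. We prove that distinguishing these two endpoints is PSPACE-complete for all fixed rationals $0<\xi<p<1$, even for a fully observed MDP with two actions. This gives a complete dichotomy: distinguishing value at least $c$ from value at most $s$ is NP-complete if $s<\xi c/(1-c)$, and PSPACE-complete otherwise. Moreover, the best fixed action sequence is always $(1-\sqrt\xi)^2$-optimal, and polynomial-size policies cannot improve this constant unless PSPACE = MA. Under KL divergence, the problem is PSPACE-complete for all $0<s<c<1$. The main tool is an interactive proof for PSPACE in which a cheating prover must predict all but $m^\gamma$ of the verifier's $m$ coins.

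***Keywords—*** Robust RL, Non-Markovian decision processes, Hardness of approximation, Interactive proofs

## 1 Introduction

Distributionally robust RL seeks a policy that performs well in every environment near a nominal model. The usual way to define "near" is to compare transitions one step at a time. For a Markov decision process (MDP), planning then reduces to dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Huang, Liang and Yang (2024) proposed a second notion. Their *$\mathcal P$-type* set compares the laws of the whole observation sequence, separately for each fixed action sequence. This is the natural notion when a simulator is validated by replaying prescribed inputs. They study the sample complexity of learning under such sets, and both of their algorithms finish by maximizing a robust value over policies. The computational cost of this maximization has not, to our knowledge, been studied.

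Two features make the answer hard to guess. (i) When the nominal model is an MDP, the agent sees the state, and the uncertainty set is a ball described by one number. A reduction can use neither hidden states nor a specially designed set. (ii) A total variation ball limits the value of feedback. If no fixed action sequence succeeds with probability above $\xi$, every policy has robust value zero. A task that requires the agent to repeat a long random challenge is therefore worthless. One might expect robust planning to be essentially open-loop planning, which lies in NP. We ask:

*Q: How hard is planning under a **$\mathcal P$-type set of fixed radius**, and can any efficient policy guarantee more than the **best open-loop plan** does?*

**Our contributions.** We answer both parts for the two divergences considered by Huang et al. (2024).

- **A complete dichotomy under total variation (TV).** The open-loop optimum gives elementary upper and lower bounds on the optimal robust value. We show that every constant-gap problem settled by these bounds is NP-complete, and every other one is PSPACE-complete, including those on the boundary (Theorems 4.5 and 4.6). The classification is the same for MDPs and POMDPs.

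- **The optimal guarantee for efficient policies.** The best open-loop plan loses at most $(1-\sqrt\xi)^2$. Unless PSPACE = MA, policies of polynomial circuit size cannot guarantee a smaller constant, whatever data and computation are used to find them (Theorem 4.7). In contrast, the robust value of a given policy can be estimated from a number of episodes that does not depend on the horizon (Proposition 4.8).

- **No NP regime under KL divergence.** At every fixed radius, distinguishing value near one from value near zero is PSPACE-complete (Theorem 5.1).

## 2 Related Work

**Robust non-Markovian RL.** We take the model and the uncertainty sets from Huang et al. (2024). Our proofs use neither their dual forms nor their statistical results. Our lower bounds concern computation and do not conflict with polynomial sample complexity.

**Complexity of planning.** Finite-horizon planning takes polynomial time for MDPs, is NP-complete without observations, and is PSPACE-complete for POMDPs (Papadimitriou and Tsitsiklis, 1987). For non-rectangular polytopes of Markov kernels, policy evaluation is NP-hard (Wiesemann et al., 2013), and exact discounted planning is undecidable (Suilen and Pérez, 2026). Finite-horizon planning against an explicit list of environments is PSPACE-complete (see Brice et al., 2026; Bovy et al., 2026). In these robust models the uncertainty set is part of the input, and the reductions design it. Here it is determined by the nominal MDP and a constant, and we locate the exact accuracy at which the complexity changes.

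**Interactive proofs.** We build on the algebraic proof of IP = PSPACE (Lund et al., 1992; Shamir, 1992), in the form given by Shen (1992). Merging claims along a line or curve is standard (e.g., Goldwasser et al., 2015). Goldreich and Wigderson (2014) study procedures that err on very few coin sequences. Bishop and Dodis (2016) make interactive proofs tolerate a constant fraction of corrupted communication. We need a different guarantee, which constrains every accepted transcript even when the prover chooses all the coins.

Three further ideas are borrowed. Checking repeated copies of a witness with a small randomized automaton follows Condon (1993). The insensitivity of threshold functions to $o(\sqrt m)$ changes is classical (Ben-Or and Linial, 1985). Multiplicative weights (Arora et al., 2012) has been used before to prove PSPACE upper bounds (e.g., Gutoski and Wu, 2013).

## 3 Preliminaries

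**Notations.** We write $o_{1:h}=(o_1,\dots,o_h)$ and $t_+=\max\{t,0\}$. The TV distance is $\mathtt D_1(Q,P)=\frac12\|Q-P\|_1$, and the KL divergence is $\mathtt D_2(Q,P)=\sum Q\ln(Q/P)$. We identify $\mathbb Z_b$ with $\{0,\dots,b-1\}$. A QBF is a fully quantified 3-CNF formula. Deciding its truth is PSPACE-complete.

### 3.1 Decision Processes and Robust Values

An episode is a sequence $o_1,a_1,\dots,a_{H-1},o_H$ of observations in $\mathcal O$ and actions in $\mathcal A$, with $o_1$ fixed. Let $x_h=(o_{1:h},a_{1:h-1})$. A *model* $Q$ specifies the law of $o_{h+1}$ given $(x_h,a_h)$. A *policy* $\pi$ specifies the law of $a_h$ given $x_h$. Strategies with private random memory are equivalent to policies by Kuhn's theorem.

A *plan* is a fixed sequence $a\in\mathcal A^{H-1}$, and $Q_a$ is the law of $o=o_{1:H}$ under that plan. We use the goal-reaching reward $R(o)=\mathbf 1\{o_H=\top\}$, and assume that $\mathcal O$ contains another symbol $\bot$. With $\pi(a\|o)=\prod_h\pi(a_h|x_h)$, the value of $\pi$ is
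$$V_Q^\pi=\sum_{a,o}\pi(a\|o)\,Q_a(o)\,R(o).$$

The $\mathcal P$-type set with nominal model $P$ and radius $\xi$ is
$$B^i=\{Q:\ \mathtt D_i(Q_a,P_a)\le\xi\ \text{ for every plan }a\},\qquad i\in\{1,2\}.$$
Here $Q$ ranges over all models, Markov or not, as in the programs from which Huang et al. (2024) derive their dual forms. Define
$$V_{B^i}^\pi=\min_{Q\in B^i}V_Q^\pi,\qquad V^*_{B^i}=\max_\pi V_{B^i}^\pi,\qquad \mathrm{OL}(P)=\max_aP_a(o_H=\top).$$
A policy is *$\epsilon$-optimal* if $V^\pi_{B^i}\ge V^*_{B^i}-\epsilon$.

### 3.2 Computational Problems

The input is a nominal MDP or POMDP, given by rational tables for each step. In an MDP the observation is the state. The radius $\xi>0$ and the thresholds $s<c$ are fixed rational constants.

**Definition 3.1.** $\mathrm{Gap}^i_\xi(c,s)$ is the promise problem of deciding whether $V^*_{B^i}\ge c$ or $V^*_{B^i}\le s$.

Hardness refers to polynomial-time many-one reductions. A *controller* is a Boolean circuit that maps the step, the current observation, a memory string and fresh random bits to an action and a new memory string. Every policy that can be executed in polynomial time from a polynomial-length description has a polynomial-size controller. MA is the class of problems with short certificates that can be verified in randomized polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy.

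## 4 Robust Planning under TV Distance

### 4.1 Design of the Hard Instance

We turn a QBF $\Phi$ into an MDP in which the agent writes a proof transcript, including the verifier's coins. A true formula leaves the agent free to choose these coins, and it can use this freedom to exploit feedback. A false formula makes almost all of them predictable. The three lemmas below are proved in Appendix A.

**Transcripts that are free or predictable.** Fix an even integer $b\ge2$. A *slotted set* is a set $S\subseteq\{0,1\}^n$, given by a circuit, together with $m$ disjoint intervals of $\lceil\log_2b\rceil$ positions. These intervals are the *slots*. They are numbered from left to right and avoid position 1. The *content* $z_i\in\mathbb Z_b$ of slot $i$ is its binary value modulo $b$. A *predictor* guesses $\hat z_i\in\mathbb Z_b$ as a function of the bits preceding slot $i$. It need not be efficient.

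**Lemma 4.1.** *Fix $b$ and $\gamma>0$. Given a QBF $\Phi$ and an integer $m_0$ in unary, one can construct in polynomial time a slotted set $S$ with $m\ge m_0$ slots and $0^n\in S$, such that:*

*(i) If $\Phi$ is true, then for every $z\in\mathbb Z_b^m$ there is a word $w(z)\in S$ with slot contents $z$. The bits of $w(z)$ preceding slot $i$ depend only on $z_{1:i-1}$.*

*(ii) If $\Phi$ is false, then a single predictor makes at most $m^\gamma$ mistakes on every word of $S$.*

For $b=2$, the lemma gives a public-coin proof for PSPACE with $m$ coins and soundness error $2^{-m+O(m^\gamma\log m)}$. Indeed, for a deterministic prover, an accepted coin sequence is determined by the positions of the mistakes.

**A checker for fixed plans.** The MDP has too few states to evaluate the circuit for $S$, so it runs a randomized check. Our automata have a fixed initial state and step-dependent transitions.

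**Lemma 4.2.** *Fix a rational $\delta>0$. From a circuit for $S\subseteq\{0,1\}^n$ one can construct in polynomial time a randomized automaton that reads $n'\ge n$ bits and has two properties. Every $w\in S$ has an extension $\mathrm{ext}(w)$ that is accepted with probability one. Every fixed string whose first $n$ bits are not in $S$ is accepted with probability at most $\delta$.*

The agent sees the checker's state and may fool it by adapting. However, such cheating is rare under every fixed plan, so a model in the ball can cancel all the reward that it earns.

**A target that is insensitive to few changes.**

**Lemma 4.3.** *Fix $p\in(0,1)$ with $pb$ an integer. In time polynomial in $m$, one can construct a deterministic automaton recognizing a set $W\subseteq\mathbb Z_b^m$ of size $pb^m$ with the following property. For every integer $k\ge0$, the fraction of vectors whose membership in $W$ can be altered by changing at most $k$ coordinates is at most $(2k+1)/\sqrt m$.*

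**The nominal MDP.** Fix rationals $p,\delta\in(0,1)$ and $\eta\in[0,1)$, and an even $b$ with $pb$ an integer. Apply Lemma 4.1 with $\gamma=1/3$ and $m_0=\lceil(3/\delta)^6\rceil$, followed by Lemmas 4.2 and 4.3. The MDP $P[\Phi;p,\delta,\eta]$ has actions $\{0,1\}$ and horizon $H=n'+2$.

1. The first $n'$ actions are fed to the checker. The first $n$ of them form a word $w$ with slot contents $z$.
2. The transition just before slot $i$ draws a fresh uniform *hint* $y_i\in\mathbb Z_b$ and displays it. When the slot is complete, $y_i+z_i$ is fed to the automaton for $W$.
3. The state $o_{H-1}$ is *successful* if the checker accepts and $y+z\in W$. The last action is ignored. A successful state moves to $\top$ with probability $1-\eta$ and to $\bot$ otherwise. Every other state moves to $\bot$.

A state stores the states of the two automata, the current hint and the bits written in the current slot. The MDP therefore has polynomial size. This section uses $\eta=0$.

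### 4.2 Theoretical Guarantee

We begin with the bounds that open-loop planning provides.

**Lemma 4.4.** *Let $P$ be any nominal model and let $p=\mathrm{OL}(P)$. If $p\le\xi$, then $V^*_{B^1}=0$. Otherwise*
$$p-\xi\ \le\ V^*_{B^1}\ \le\ 1-\xi/p,$$
*and a plan attaining $\mathrm{OL}(P)$ has robust value at least $p-\xi$.*

Our main result is that even the two extreme cases are hard to tell apart.

**Theorem 4.5.** *Fix rationals $0<\xi<p<1$. Suppose we are given a two-action MDP with $\mathrm{OL}(P)=p$, a plan attaining this value, and the promise that*
$$V^*_{B^1}=1-\xi/p\qquad\text{or}\qquad V^*_{B^1}=p-\xi.$$
*Deciding which case holds is PSPACE-complete.*

Since $V^*_{B^1}\le1-\xi$ whenever $\xi<1$, the next theorem covers all nontrivial thresholds.

**Theorem 4.6.** *Fix rationals $\xi\in(0,1)$ and $0\le s<c\le1-\xi$. Then $\mathrm{Gap}^1_\xi(c,s)$ is*

*(i) NP-complete if $s<\xi c/(1-c)$;*

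*(ii) PSPACE-complete if $s\ge\xi c/(1-c)$.*

*The upper bounds hold for POMDPs, and the lower bounds hold for two-action MDPs.*

For example, let $\xi=1/4$ and $c=1/2$. The problem is NP-complete for $s=0.249$ and PSPACE-complete for $s=0.25$.

**Theorem 4.7.** *Fix a rational $\xi\in(0,1)$. Under $B^1$, a plan attaining $\mathrm{OL}(P)$ is always $(1-\sqrt\xi)^2$-optimal. If, for some constant $\epsilon<(1-\sqrt\xi)^2$, every two-action MDP has an $\epsilon$-optimal controller of polynomial size, then PSPACE = MA.*

At $\xi=0.01$ this constant is $0.81$. The theorem concerns the existence of small policies, so it applies to the output of any offline learner, regardless of its coverage or optimization oracles.

The difficulty comes from optimizing over randomized policies, as the next result shows.

**Proposition 4.8.** *Fix a rational $\xi\in(0,1)$.*

*(i) For any nominal model and any policy with known action probabilities, $V^\pi_{B^1}$ can be estimated within $\epsilon$, with probability $2/3$, from $O(\epsilon^{-4})$ simulated nominal episodes. The implied constant depends only on $\xi$.*

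*(ii) For MDPs, deciding whether some deterministic policy has $V^\pi_{B^1}\ge c$ is in NP.*

*Proof sketch of Theorem 4.5.* (i) **True formula.** The agent privately draws $e$ uniformly from $W$ and writes $z_i=e_i-y_i$. It always succeeds nominally. Whatever it observes, each of its $b^m$ possible plans has weight at most $1/(pb^m)$, so a perturbation of size $\xi$ per plan costs at most $\xi/p$. (ii) **False formula.** A valid word agrees with the predictor in all but $o(\sqrt m)$ slots. Hence every policy that writes valid words hits $W$ with probability $p\pm\delta$. (iii) **Exact value.** A martingale removes the remaining advantage of feedback. It yields one model in the ball under which no policy earns more than $p-\xi$.

The PSPACE upper bound is proved in Appendix B. The full proofs for this subsection are in Appendix C.

## 5 Robust Planning under KL Divergence

### 5.1 Design of the Hard Instance

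A model in a KL ball cannot produce an outcome of nominal probability zero. We therefore use the same MDP with a small $\eta>0$. Cancelling the reward on an event of probability $\delta$ then costs $\delta\ln(1/\eta)$. We first choose $\eta$ so small that the honest policy is almost unaffected. We then choose $\delta$ so small that the reward for cheating can still be cancelled.

### 5.2 Theoretical Guarantee

**Theorem 5.1.** *Fix a rational $\xi>0$.*

*(i) For all rationals $0<s<c<1$, $\mathrm{Gap}^2_\xi(c,s)$ is PSPACE-complete, both for two-action MDPs and for POMDPs.*

*(ii) If, for some constant $\epsilon<1$, every two-action MDP has an $\epsilon$-optimal controller of polynomial size under $B^2$, then PSPACE = MA.*

The proof is in Appendix D.

## 6 Conclusion

We classified constant-accuracy planning under $\mathcal P$-type sets for goal-reaching rewards. Around a fully observed MDP, a ball of fixed radius already makes planning PSPACE-complete. Under TV distance, open-loop plans have the best worst-case additive guarantee among efficient policies, unless PSPACE = MA.

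Our lower bounds let the number of states grow. They also let the perturbed model depend on the whole history, although only in its last transition. We leave open the cases of a constant number of states and of perturbations restricted to a low-rank class, as well as the complexity of computing the value exactly.

# Appendices

## A Technical Lemmas

### A.1 A Protocol That Never Discards a Claim

In the usual protocol for QBF, one lucky challenge lets a cheating prover escape. We keep every claim and reduce all of them in every round, so the prover must be lucky almost every time.

**Lemma A.1.** *From a QBF $\Phi$ one can compute integers $g\ge2$ and $D\ge1$, polynomial in $|\Phi|$, with the following property. Let $M\ge1$, let $d=2MD$, and let $\mathbb F$ be an explicitly given finite field with at least $2M$ elements. There is a polynomial-time test on transcripts $(u_1,r_1,\dots,u_M,r_M)$, with $u_t\in\mathbb F^{g(d+1)}$ and $r_t\in\mathbb F$, such that:*

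*(a) If $\Phi$ is true, there are functions $u_t(r_{1:t-1})$ for which the test accepts for all $r_{1:M}$.*

*(b) If $\Phi$ is false, there are sets $\mathcal R_t\subseteq\mathbb F$ of size at most $d$, determined by $(u_1,r_1,\dots,u_t)$, such that every accepted transcript has $r_t\notin\mathcal R_t$ in at most $g$ rounds.*

*Proof.* **Arithmetization.** Let $\Phi$ have $\nu$ variables and $N$ clauses. For $\alpha\in\mathbb F^\nu$, represent literals by $\alpha_i$ or $1-\alpha_i$, and put
$$F_0(\alpha)=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}(1-l)\Big).$$
Process the quantifiers from the inside out. Before each quantifier, linearize each of the $\nu$ variables. This gives $g=\nu(\nu+1)$ steps of the form
$$F_j(\alpha)=G_j\big(\alpha,F_{j-1}(\alpha^0),F_{j-1}(\alpha^1)\big).\tag{1}$$
Here $\alpha^0$ and $\alpha^1$ are obtained by setting the coordinate $i$ treated at step $j$ to $0$ and $1$. The function $G_j(\alpha,v_0,v_1)$ is $(1-\alpha_i)v_0+\alpha_iv_1$ for a linearization, $v_0v_1$ for $\forall$, and $v_0+v_1-v_0v_1$ for $\exists$.

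Linearization preserves values on Boolean points, so $F_g(0)$ is the truth value of $\Phi$. Every $F_j$ has individual degrees at most $3N$, and hence total degree at most $D=3N\nu$.

**The test.** The verifier keeps lists $L_0,\dots,L_g$. An entry $(\alpha,v)\in L_j$ is the claim $F_j(\alpha)=v$. Initially $L_g$ contains $(0,1)$ and the other lists are empty. Each round adds at most one claim to each of $L_0,\dots,L_{g-1}$, so no list ever has more than $M$ entries. Fix distinct elements $\beta_{q,0},\beta_{q,1}\in\mathbb F$ for $1\le q\le M$.

In round $t$, the message $u_t$ encodes univariate polynomials $u_{t,1},\dots,u_{t,g}$ of degree at most $d$. For each $j\ge1$ with $L_j$ nonempty, the verifier does the following, using the lists as they stood at the start of the round.

1. Write the entries of $L_j$ as $(\alpha_{(q)},v_q)$. Interpolate the curve $\Gamma_j:\mathbb F\to\mathbb F^\nu$ of least degree with $\Gamma_j(\beta_{q,0})=\alpha_{(q)}^0$ and $\Gamma_j(\beta_{q,1})=\alpha_{(q)}^1$ for all $q$. Its degree is less than $2M$.
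2. Check that $v_q=G_j\big(\alpha_{(q)},u_{t,j}(\beta_{q,0}),u_{t,j}(\beta_{q,1})\big)$ for all $q$.
3. Append $(\Gamma_j(r_t),u_{t,j}(r_t))$ to $L_{j-1}$.

After round $M$, the verifier evaluates $F_0$ to check every claim in $L_0$. It accepts if all checks pass.

**Part (a).** Send $u_{t,j}=F_{j-1}\circ\Gamma_j$, which has degree at most $d$, and send zero when $L_j$ is empty. All claims are then true, and all checks pass by (1).

**Part (b).** Let $j_t$ be the least index of a list containing a false claim at the start of round $t$, and define $j_{M+1}$ in the same way at the end. These indices exist because the initial claim is false. They are nonincreasing because claims are never removed.

Write $j=j_t$. If $j\ge1$ and $u_{t,j}-F_{j-1}\circ\Gamma_j$ is a nonzero polynomial, let $\mathcal R_t$ be its set of roots. Otherwise let $\mathcal R_t=\emptyset$. Then $|\mathcal R_t|\le d$.

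On an accepted transcript, $j_{M+1}\ge1$. The polynomial above is then nonzero in every round, since otherwise step 2 and (1) would make every claim in $L_j$ true. If $r_t\notin\mathcal R_t$, step 3 adds a false claim to $L_{j-1}$, so $j_{t+1}<j_t$. This happens fewer than $g$ times. ∎

### A.2 Proof of Lemma 4.1

We nest the protocol inside its own challenges. Let
$$\ell=\lceil3/\gamma\rceil,\qquad M=\max\{m_0,4g^\ell D\},\qquad m=M^\ell.$$
Let $\mathbb F=\mathbb F_{2^\kappa}$, where $\kappa$ is the least number of the form $2\cdot3^i$ with $\kappa\ge m\lceil\log_2b\rceil$. This field is explicit, because $T^\kappa+T^{\kappa/2}+1$ is irreducible over $\mathbb F_2$ (van Lint, 1999). Also $|\mathbb F|\ge2M$. For each length up to $m$, binary encoding with zero padding injects the strings over $\mathbb Z_b$ of that length into $\mathbb F$.

A word of level $0$ is a single slot, and is always valid. A word of level $j\ge1$ has the form
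$$u_1\,w_1\,u_2\,w_2\cdots u_M\,w_M,$$
where each $u_t$ is a binary-encoded message of Lemma A.1 and each $w_t$ is a word of level $j-1$. Let $r_t\in\mathbb F$ encode the slot contents of $w_t$. The word is *valid* if every $w_t$ is valid and $(u_1,r_1,\dots,u_M,r_M)$ is accepted.

Let $S_0$ be the set of valid words of level $\ell$, let $n$ be their length, and put $S=S_0\cup\{0^n\}$. There are $m$ slots. Since $\ell$ is constant, both $n$ and the circuit for $S$ have polynomial size.

**Part (i).** Write the binary encoding of $z_i$ in slot $i$, and use Lemma A.1(a) in every subword. Each message depends only on earlier slots.

**Part (ii).** We construct a predictor that makes at most $E_j$ mistakes on valid words of level $j$. Take $E_0=1$.

At level $j\ge1$, the set $\mathcal R_t$ is known when $w_t$ begins. Call a string of slot contents for $w_t$ a *candidate* if its encoding lies in $\mathcal R_t$ and it agrees with the slots of $w_t$ seen so far. While a candidate exists, predict according to the lexicographically first one. Once none remains, apply the predictor of level $j-1$ to the current prefix of $w_t$.

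Each mistake in the first mode eliminates a candidate, so there are at most $d$ such mistakes for each $t$. The second mode is reached only if $r_t\notin\mathcal R_t$, which holds for at most $g$ values of $t$. We may therefore take $E_j=Md+gE_{j-1}$. This gives
$$E_\ell\le g^\ell(Md+1)\le3g^\ell DM^2.$$

Finally, modify the predictor to guess $0$ whenever all preceding bits are zero. It makes no mistakes on $0^n$. On any other word it makes at most one additional mistake, since a wrong guess of $0$ reveals a nonzero bit. The total is at most $4g^\ell DM^2\le M^3\le m^\gamma$. ∎

### A.3 Proof of Lemma 4.2

Introduce a variable for each gate to obtain a CNF $\chi(w,v)$ with $N$ clauses, such that $w\in S$ exactly when $\chi(w,v)$ holds for some $v$. The automaton reads $w$ followed by $K=\lceil N/\delta\rceil$ assignments $(w^j,v^j)$.

Let $q$ be the least prime with $q\ge n/\delta$. In its first transition the automaton draws $\lambda$ uniformly from $\mathbb F_q$. It computes the fingerprint $\sum_hw_h\lambda^{h-1}$ and checks that every $w^j$ has the same fingerprint. For each $j$ it also draws a fresh uniform clause and checks that $(w^j,v^j)$ satisfies it. It stores $\lambda$, two fingerprints, a clause index and two flags, so it has polynomially many states.

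For $w\in S$, let $\mathrm{ext}(w)$ append $K$ copies of one satisfying assignment $(w,v)$. All checks then pass.

Now fix an input with $w\notin S$. If some $w^j$ differs from $w$, their fingerprints agree with probability at most $n/q\le\delta$. Otherwise every assignment violates a clause, and the automaton accepts with probability at most $(1-1/N)^K\le e^{-1/\delta}\le\delta$. ∎

### A.4 Proof of Lemma 4.3

Define the *score* of a vector as its number of odd entries. Order $\mathbb Z_b^m$ by increasing score, breaking ties lexicographically. Let $W$ consist of the first $pb^m$ vectors. Let $e^\star$ be the last of them, and let $\theta$ be its score.

There are $\binom ji(b/2)^j$ strings of length $j$ and score $i$. Using these counts, we compute $\theta$ and then $e^\star$, coordinate by coordinate, in polynomial time. An automaton recognizes $W$ by tracking the score and the lexicographic comparison with $e^\star$.

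Vectors in $W$ have score at most $\theta$, and vectors outside $W$ have score at least $\theta$. A vector whose membership can be altered by $k$ changes therefore has score within $k$ of $\theta$. The score of a uniform vector is $\mathrm{Binomial}(m,1/2)$, whose point probabilities are at most $1/\sqrt m$. ∎

## B Polynomial-Space Analysis

**Proposition B.1.** *For $i\in\{1,2\}$, $\xi>0$ and $0\le s<c\le1$, the problem $\mathrm{Gap}^i_\xi(c,s)$ for POMDPs is in PSPACE.*

*Proof.* **Step 1: a convex program.** Represent a model by the probabilities $Q(x_h)$ of observing $o_{1:h}$ under the actions $a_{1:h-1}$. These are exactly the nonnegative solutions of
$$Q(x_1)=1,\qquad \sum_{o'}Q(x_h,a_h,o')=Q(x_h)\quad\text{for all }x_h,a_h.$$
Let $v(Q)=\max_\pi V^\pi_Q$ and $\mathtt D_a(Q)=\mathtt D_i(Q_a,P_a)$. Both are convex in $Q$. The weights $\pi(a\|o)$ range over a polytope, and $V^\pi_Q$ is bilinear. The minimax theorem gives $V^*_{B^i}=\min_{Q\in B^i}v(Q)$.

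Put $\epsilon=(c-s)/3$ and $\zeta=\epsilon\xi/4$. If $\mathtt D_a(Q)\le\xi+4\zeta=(1+\epsilon)\xi$ for all $a$, then $(Q+\epsilon P)/(1+\epsilon)\in B^i$ by convexity. Hence
$$\max_a\mathtt D_a(Q)\le\xi+4\zeta\quad\Longrightarrow\quad V^*_{B^i}\le v(Q)+\epsilon.\tag{2}$$

Each $P(x_H)$ is a rational number computable in polynomial time. Choose a polynomially bounded integer $L\ge\max\{1,\xi\}$ such that every nonzero $P(x_H)$ is at least $e^{-L}$. In the KL case, restrict throughout to models whose support lies in that of $P$. Then $0\le\mathtt D_a\le L$.

We have $\mathtt D_a(Q)=\sum_o\phi(Q_a(o),P_a(o))$, where $\phi(q,r)=|q-r|/2$ for TV and $\phi(q,r)=q\ln(q/r)-q+r$ for KL. Both functions are nonnegative.

**Step 2: discretization.** Let $K=(|\mathcal O||\mathcal A|)^H$. A *grid model* is a model whose entries are multiples of $1/N$, for an integer $N$ chosen below.

By drawing all transitions in advance, we can write any $Q$ as a mixture of deterministic models with no larger support. By Carathéodory's theorem, $K+1$ of them suffice. Round their weights to multiples of $1/N$, keeping the sum equal to one. This gives a grid model whose entries differ from those of $Q$ by at most $\Delta=(K+1)/N$.

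The rounding changes $v$ by at most $K\Delta$. Since $|q\ln q-q'\ln q'|\le3\sqrt{|q-q'|}$ on $[0,1]$, it changes each $\mathtt D_a$ by at most $K(L+4)\sqrt\Delta$. Thus some $N$ with polynomially many bits ensures that
$$V^*_{B^i}\le s\quad\Longrightarrow\quad\text{some grid model has }v(Q)\le s+\epsilon\text{ and }\max_a\mathtt D_a(Q)\le\xi+\zeta.\tag{3}$$

Fix a polynomial-time nonnegative approximation $\tilde\phi\in[\phi-\zeta/K,\phi]$ whose values have a common denominator with polynomially many bits. The resulting sums satisfy $\mathtt D_a-\zeta\le\tilde{\mathtt D}_a\le\mathtt D_a$.

**Step 3: a weighted problem.** Given weights $\mu_a>0$, we minimize $\sum_a\mu_a\tilde{\mathtt D}_a(Q)$ over grid models with $v(Q)\le s+\epsilon$.

The value $v(Q)$ is obtained from the numbers $Q(x_H)R(o)$ by backward induction, summing over observations and maximizing over actions. Let $C(x_h,q,v)$ be the least weighted cost in the subtree of $x_h$, given that $Q(x_h)=q$ and that this induction yields at most $v$ at $x_h$.

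At a leaf $x_H=(o,a)$, the cost is $\mu_a\tilde\phi(q,P_a(o))$ if $qR(o)\le v$ and the support restriction holds. Otherwise it is infinite. At other histories,
$$C(x_h,q,v)=\sum_{a_h}\ \min\ \sum_{o'}C\big((x_h,a_h,o'),q_{o'},v_{o'}\big).$$
The minimum is over nonnegative grid vectors with $\sum_{o'}q_{o'}=q$ and $\sum_{o'}v_{o'}\le v$. The recursion is correct because the constraints below different actions are independent, and a maximum is at most $v$ exactly when each of its terms is.

The optimum is $C(x_1,1,s+\epsilon)$. The recursion has depth $H$, and each choice has polynomially many bits. Breaking ties lexicographically defines one minimizer. Any entry of it can be computed in polynomial space, given a subroutine for weights with a common denominator and polynomially many bits.

**Step 4: multiplicative weights.** Let $\beta=\zeta/L$ and $T=\lceil H|\mathcal A|/\beta^2\rceil$. For $t=1,\dots,T$, let $Q^t$ be the minimizer from Step 3 for the weights
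$$\mu^t_a=\prod_{j<t}\big(1+\beta\tilde{\mathtt D}_a(Q^j)/L\big).$$
Answer "$V^*_{B^i}\le s$" exactly when, in every round, the minimizer exists and the $\mu^t$-weighted average of $\tilde{\mathtt D}_a(Q^t)$ is at most $\xi+\zeta$. By (3), this answer is given whenever it is true.

Conversely, suppose this answer is given. The total weight grows by a factor of at most $e^{\beta(\xi+\zeta)/L}$ per round. Also $1+\beta u\ge e^{\beta u-\beta^2}$ for $u\in[0,1]$. For every plan $a$, it follows that
$$\exp\Big(\frac\beta L\sum_t\tilde{\mathtt D}_a(Q^t)-\beta^2T\Big)\le\mu_a^{T+1}\le|\mathcal A|^H\exp\Big(\frac{\beta T(\xi+\zeta)}L\Big).$$
Therefore $\frac1T\sum_t\tilde{\mathtt D}_a(Q^t)\le\xi+3\zeta$. By convexity, $\bar Q=\frac1T\sum_tQ^t$ satisfies $\mathtt D_a(\bar Q)\le\xi+4\zeta$ and $v(\bar Q)\le s+\epsilon$. By (2), $V^*_{B^i}\le s+2\epsilon<c$, so the answer is correct under the promise.

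No vector $Q^t$ or $\mu^t$ is stored. Each entry is recomputed from earlier rounds when it is needed. The weights in a round have a common denominator and polynomially many bits. Each of the $T$ levels of recursion adds polynomial space, so the total space is polynomial. ∎

## C Proofs for Section 4.2

### C.1 Proof of Lemma 4.4

If $a$ attains $\mathrm{OL}(P)$, every $Q\in B^1$ has $Q_a(o_H=\top)\ge p-\xi$.

For the upper bound, let $\lambda=1$ if $p\le\xi$, and $\lambda=\xi/p$ otherwise. Let $Q$ follow $P$, except that it replaces a final $\top$ by $\bot$ with probability $\lambda$. Then $\mathtt D_1(Q_a,P_a)=\lambda P_a(o_H=\top)\le\xi$ for every plan. Every policy has $V^\pi_Q\le1-\lambda$. ∎

### C.2 Properties of the Nominal MDP

Let $P=P[\Phi;p,\delta,\eta]$, and write $\mathbb P^\pi$ for probabilities under $P$ and $\pi$. Define
$$\omega(\pi)=\mathbb P^\pi(w\in S,\ y+z\in W).$$

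**Lemma C.1.** *(a) The plan $(\mathrm{ext}(0^n),0)$ attains $\mathrm{OL}(P)=p(1-\eta)$.*

*(b) If $\Phi$ is true, there are a policy $\pi$, plans $a(z)$ and events $\mathcal E_z$, indexed by $z\in\mathbb Z_b^m$, such that $P_{a(z)}(\mathcal E_z)=p\eta$ and, for every model $Q$,*
$$1-V^\pi_Q\le\frac1p\max_zQ_{a(z)}(\mathcal E_z).$$

*(c) If $\Phi$ is false, every policy has $\omega(\pi)\le p+\delta$. Every policy that always writes a word in $S$ has $\omega(\pi)\ge p-\delta$.*

*Proof.* (a) Under a fixed plan, $y+z$ is uniform, so it lies in $W$ with probability $p$. The stated plan always passes the checker.

(b) For an arbitrary observation sequence $o$, let $y_i(o)$ be the hint displayed at the start of slot $i$, or $0$ if that observation displays none. Put $a(z)=(\mathrm{ext}(w(z)),0)$.

The policy privately draws $e$ uniformly from $W$, sets $z_i=e_i-y_i(o)$, and writes $a(z)$. Lemma 4.1(i) allows it to do so online. For every $o$,
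$$\pi(a(z)\|o)=\frac{\mathbf 1\{y(o)+z\in W\}}{pb^m},$$
and all other plans have weight zero. Let $\mathcal E_z=\{o:\ y(o)+z\in W,\ o_H\ne\top\}$. Then
$$1-V^\pi_Q=\frac1{pb^m}\sum_zQ_{a(z)}(\mathcal E_z),$$
and the sum has $b^m$ terms. Under $P_{a(z)}$ the checker always accepts, so $P_{a(z)}(\mathcal E_z)=p\eta$.

(c) Use the predictor from Lemma 4.1(ii). The guess $\hat z_i$ is determined before $y_i$ is drawn. Hence $y_i+\hat z_i$ is uniform given the past, and $y+\hat z$ is uniform on $\mathbb Z_b^m$ under every policy. In particular, it lies in $W$ with probability $p$.

When $w\in S$, the vectors $y+z$ and $y+\hat z$ differ in at most $m^{1/3}$ coordinates. Lemma 4.3 gives
$$\mathbb P^\pi\big(w\in S,\ \mathbf 1_W(y+z)\ne\mathbf 1_W(y+\hat z)\big)\le3m^{-1/6}\le\delta.$$
Both assertions follow. ∎

### C.3 Proof of Theorem 4.5

Membership follows from Proposition B.1. For hardness, map $\Phi$ to $P=P[\Phi;p,\delta,0]$ with $\delta=\xi$, together with the plan from Lemma C.1(a).

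**True formula.** The events in Lemma C.1(b) have nominal probability zero, so they have probability at most $\xi$ under every $Q\in B^1$. Thus $V^*_{B^1}\ge1-\xi/p$. Lemma 4.4 gives equality.

**False formula.** A *position* is an initial segment of the bits of $w$ and the hints, listed in the order in which they occur. It is *live* if its bits form a prefix of a word in $S$. The empty position is live because $0^n\in S$.

Define $U$ on live positions by backward induction.

- At a complete position, $U=\mathbf 1_W(y+z)$.
- Before a hint, $U$ is the average over the $b$ children.
- Before a bit, $U$ is the minimum over the live children.

The minimizing choices define a policy that always writes a word in $S$. Lemma C.1(c) therefore gives $U(\emptyset)\ge p-\delta=p-\xi$.

Next define $X$ on all positions by forward induction, starting from $X(\emptyset)=p-\xi$.

- At a position that is not live, $X=0$.
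- When a bit leads to a live position, $X$ is unchanged.
- When a hint leads from a live position $\tau$ to $\tau'$, set $X(\tau')=X(\tau)U(\tau')/U(\tau)$. If $U(\tau)=0$, set $X(\tau')=0$.

By induction, $0\le X\le U$ on live positions. Indeed, a bit leading to a live position cannot decrease $U$, and a hint scales $X$ and $U$ by the same factor. At complete positions we obtain
$$0\le X(w,y)\le\mathbf 1_S(w)\,\mathbf 1_W(y+z).\tag{4}$$

Each hint is uniform given the entire past, including the checker's states. Hints therefore preserve the conditional mean of $X$, and bits never increase $X$. If a fixed word of $S$ is written, bits do not change $X$ at all. Hence
$$\mathbb E^\pi X(w,y)\le p-\xi\ \text{ for every }\pi,\qquad \mathbb E_yX(w,y)=p-\xi\ \text{ for every fixed }w\in S.\tag{5}$$

Let $Q$ agree with $P$ except in the last transition. From a successful state, it moves to $\top$ with probability $X(w,y)$ and to $\bot$ otherwise. This is a valid model because $w$ and $y$ can be read from the history. For every plan $a$,
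$$\mathtt D_1(Q_a,P_a)=\mathbb E_{P_a}\big[\mathbf 1\{o_{H-1}\text{ is successful}\}\,(1-X(w,y))\big].$$
If $w\notin S$, this is at most $\delta=\xi$ by Lemma 4.2. If $w\in S$, then by (4) and (5) it is at most
$$\mathbb E_y\big[\mathbf 1_W(y+z)(1-X(w,y))\big]=p-\mathbb E_yX(w,y)=\xi.$$

Thus $Q\in B^1$. By (5), every policy has $V^\pi_Q\le\mathbb E^\pi X(w,y)\le p-\xi$. Lemma 4.4 gives $V^*_{B^1}=p-\xi$. ∎

### C.4 Proof of Theorem 4.6

Put $p=\xi/(1-c)\in(\xi,1]$. Then $c=1-\xi/p$ and $\xi c/(1-c)=p-\xi$.

(i) Suppose $s<p-\xi$. The certificate is a plan with $P_a(o_H=\top)\ge p$, which can be checked by multiplying transition matrices. By Lemma 4.4, such a plan exists if $V^*_{B^1}\ge c$. Its existence implies $V^*_{B^1}\ge p-\xi>s$. So the problem is in NP.

For hardness, apply Lemma 4.2 with $\delta=\xi$ to the set of satisfying assignments of a CNF. View the automaton as an MDP that ends in $\top$ exactly when it accepts. A satisfiable formula gives $\mathrm{OL}(P)=1$ and $V^*_{B^1}=1-\xi\ge c$. An unsatisfiable formula gives $\mathrm{OL}(P)\le\xi$ and $V^*_{B^1}=0$.

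(ii) Suppose $s\ge p-\xi$. Then $p<1$, because $p=1$ would give $s\ge1-\xi=c$. Theorem 4.5 gives hardness, and Proposition B.1 gives membership. ∎

### C.5 Proof of Theorem 4.7

Let $p=\mathrm{OL}(P)$. If $p\le\xi$, every policy is optimal. Otherwise Lemma 4.4 bounds the loss of a best plan by
$$\Big(1-\frac\xi p\Big)-(p-\xi)=1+\xi-p-\frac\xi p\le(1-\sqrt\xi)^2,$$
where the last inequality is tight at $p=\sqrt\xi$.

Now let $\epsilon<(1-\sqrt\xi)^2$. Choose rationals $p\in(\xi,1)$ and $\delta\in(0,\xi]$ with
$$1-\xi/p-\epsilon\ge p-\xi+2\delta,$$
and consider $P[\Phi;p,\delta,0]$. Let $Q$ change only the last transition, moving from a successful state to $\top$ with probability $(1-\xi/p)\mathbf 1_S(w)$.

Under a plan with $w\in S$, its distance from $P$ is at most $p\cdot\xi/p=\xi$. Under any other plan, it is at most $\delta$. So $Q\in B^1$, and every policy satisfies
$$V^\pi_{B^1}\le(1-\xi/p)\,\omega(\pi).$$

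If $\Phi$ is true, Lemma C.1(b) gives $V^*_{B^1}\ge1-\xi/p$. An $\epsilon$-optimal policy then has
$$\omega(\pi)\ge\frac{p-\xi+2\delta}{1-\xi/p}\ge p+2\delta.$$
If $\Phi$ is false, Lemma C.1(c) gives $\omega(\pi)\le p+\delta$ for every policy.

A polynomial-size $\epsilon$-optimal controller is therefore an MA certificate for $\Phi$. The verifier simulates $O(\delta^{-2})$ nominal episodes, tests $w\in S$ directly with the circuit, and estimates $\omega(\pi)$ within $\delta/3$. Hence PSPACE $\subseteq$ MA. The reverse inclusion always holds. ∎

### C.6 Proof of Proposition 4.8

For each plan $a$, let $Y_a(o)=\pi(a\|o)R(o)$. With an independent uniform $\zeta\in[0,1]$, define the rank
$$\rho_a(o,\zeta)=P_a\big(Y_a>Y_a(o)\big)+\zeta\,P_a\big(Y_a=Y_a(o)\big).$$
It is uniform on $[0,1]$ when $o\sim P_a$. Let $J(u)$ be the robust value of $\pi$ at TV radius $u\in[0,1]$. We claim that
$$J(u)=\sum_a\mathbb E_{P_a}\big[Y_a\mathbf 1\{\rho_a>u\}\big]=\mathbb P^\pi(o_H=\top,\ \rho_a>u).\tag{6}$$

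For any $Q$ in the ball, $\min\{Q_a,P_a\}$ is a submeasure of $P_a$ of mass at least $1-u$. The integral of $Y_a$ against such a measure is smallest when the mass $u$ with the largest values of $Y_a$ is removed. This proves "$\ge$" in the first equality.

For "$\le$", take the model that replaces a final $\top$ by $\bot$ when $\rho_a\le u$. It lies in the ball, and it is a valid model because the last transition sees the whole plan. The second equality follows from the definition of $Y_a$.

(i) By (6), $J(u)$ is the integral over $[u,1]$ of a nonnegative nonincreasing function. So $J$ is convex and nonincreasing, with values in $[0,1]$. Comparing chords with the chord over $[0,\xi]$ gives $|J(u)-J(\xi)|\le|u-\xi|/\xi$.

Choose integers $j,k$ with $j/(k+1)=\xi$. Run $\pi$ once to obtain $(a,o)$, and replay the plan $a$ another $k$ times. Sort the $k+1$ observation sequences by decreasing $Y_a$, breaking ties uniformly. Output $R(o)$ if at least $j$ replays precede $o$, and output $0$ otherwise.

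The ranks of the replays are independent uniform variables, independent of $(a,o)$. By (6), the output has mean $\mathbb EJ(Z)$, where $Z$ is the $j$-th smallest of $k$ uniform variables. Since $\mathbb EZ=\xi$ and $\mathrm{Var}\,Z\le\xi/k$, the bias is at most $1/\sqrt{k\xi}$. Take the least admissible $k\ge4/(\xi\epsilon^2)$ and average $O(\epsilon^{-2})$ independent outputs.

(ii) For a deterministic policy, $Y_a\in\{0,1\}$, so (6) gives
$$V^\pi_{B^1}=\sum_a\big(\mathbb P^\pi(a,\ o_H=\top)-\xi\big)_+=\max_{G}\big\{\mathbb P^\pi(a\in G,\ o_H=\top)-\xi|G|\big\}.$$
Here $G$ ranges over sets of at most $1/\xi$ plans, since at most $1/\xi$ terms of the sum are positive. Guess $G$. The maximum over deterministic policies is then computed by dynamic programming on the product of the MDP with the prefix tree of $G$. ∎

## D Proof of Theorem 5.1

Fix a rational $\sigma\in(0,1/4)$. Choose rationals $\eta,\delta\in(0,1)$ with
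$$\frac{\xi+\ln2}{\ln(1/\eta)}\le\sigma^2,\qquad \delta\le\min\Big\{\sigma,\frac{\xi}{\ln(1/\eta)}\Big\},$$
and let $P=P[\Phi;\sigma,\delta,\eta]$.

Let $Q$ agree with $P$, except that a successful state moves to $\bot$ with probability one when $w\notin S$. For a plan with $w\in S$, we have $Q_a=P_a$. For any other plan,
$$\mathtt D_2(Q_a,P_a)=P_a(o_{H-1}\text{ is successful})\ln(1/\eta)\le\delta\ln(1/\eta)\le\xi.$$
Thus $Q\in B^2$ and, whether $\Phi$ is true or false,
$$V^\pi_{B^2}\le\omega(\pi)\quad\text{for every }\pi.\tag{7}$$

If $\Phi$ is false, Lemma C.1(c) gives $\omega(\pi)\le2\sigma$ for every policy. Hence $V^*_{B^2}\le2\sigma$.

If $\Phi$ is true, take any $Q'\in B^2$ and an event $\mathcal E_z$ from Lemma C.1(b). Its nominal probability is at most $\eta$. The data processing inequality, applied to its indicator, gives
$$\xi\ge Q'_{a(z)}(\mathcal E_z)\ln(1/\eta)-\ln2.$$
So $Q'_{a(z)}(\mathcal E_z)\le\sigma^2$, and Lemma C.1(b) with $p=\sigma$ gives $V^*_{B^2}\ge1-\sigma$.

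For (i), choose $\sigma$ with $2\sigma\le s$ and $1-\sigma\ge c$. This proves hardness, and Proposition B.1 gives membership.

For (ii), choose $\sigma$ with $4\sigma\le1-\epsilon$. If $\Phi$ is true, (7) shows that an $\epsilon$-optimal policy has $\omega(\pi)\ge1-\sigma-\epsilon\ge3\sigma$. If $\Phi$ is false, every policy has $\omega(\pi)\le2\sigma$. Estimating $\omega(\pi)$ as in Appendix C.5 distinguishes these cases, so PSPACE = MA. ∎
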